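\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Minimax rates of $\ell_p$-losses over $\ell_q$-balls for linear regression
with Gaussian design and general measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear regression with independent standard Gaussian covariates, each observed
through the same known channel. For a unit parameter in an $\ell_q$-ball ($0<q\le1$, radius at
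least $2$), we prove lower and upper bounds under all $\ell_p$-losses ($1\le p<\infty$). They
match up to constants for every channel whose reliability is bounded away from zero, provided
the dimension is polynomially larger than the sample size and the $\ell_2$-rate is below a small
constant. The error variance does not determine the rate. Its place is taken by an explicit
functional that measures frequent errors in $L_2$ and rare errors in weak $L_q$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let the responses follow the linear model
\begin{equation}\label{model}
y_i=\langle\beta^*,X_{i\cdot}\rangle+e_i,\qquad i=1,\dots,m,
\end{equation}
with unknown $\beta^*\in\R^n$, and suppose that only a corrupted copy $Z$ of the design $X$ is
available. The corruption may be additive or multiplicative, or it may erase entries;
see \citet{carroll} for background.

For $m\ll n$ and exactly sparse $\beta^*$, \citet{lohA} analysed a corrected least squares
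estimator. Lower bounds for Gaussian additive errors were given by \citet{lohB} and
\citet{belloni}. Missing entries were studied by \citet{lohB}, \citet{wang},
\citet{chandrasekher} and \citet{risebrow}. With noise variance $\sigma_e^2$, a unit parameter
and a small missing fraction $\alpha$, the upper bound of \citet{chandrasekher} has effective
variance $\sigma_e^2+\alpha$. The lower bound of \citet{wang} weakens when many rows are complete
on the support of $\beta^*$, which is the closest precursor of the effect found here. To our
knowledge, the lower bounds that track the size of the errors in this problem all concern Gaussian
additive errors or missing entries. In both cases $y$ is conditionally Gaussian given $Z$.

\citet{liwu} turned to weak sparsity, $\|\beta^*\|_q^q\le R_q$, and carried the rate
$R_q(\log n/m)^{(p-q)/2}$ of \citet{raskutti} over to Gaussian additive errors. They proved a lower
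bound for every $\ell_p$-loss and an upper bound for $p=2$. The two bounds depend differently on
the size of the errors, and other kinds of error, such as multiplicative ones, were left open.

This paper determines how far their bounds can be improved, for general errors. We keep their
Gaussian design and let each entry pass through an arbitrary known channel. Suppose that
$0<q\le1$, $R_q\ge2$, $n\ge m^{1+\gamma}$ for some $\gamma>0$, and that the channel retains a fixed
fraction of the variance of a covariate. We show that the minimax rate of
$\|\hat\beta-\beta^*\|_p^p$ is
\begin{equation}\label{rate}
R_q\left[(\sigma_e^2+\omega^2+\sigma_0^2)\,\frac{\log n}{m}\right]^{\frac{p-q}{2}},
\qquad\text{where}\quad
\sigma_0:=R_q^{1/q}\left(\frac{\log n}{m}\right)^{\frac1q-\frac12},
\end{equation}
as long as its value at $p=2$ is below a small constant. The new quantity is $\omega$, defined in
\eqref{omega}. The term $\sigma_0$ is the error of noiseless compressed sensing, familiar from
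Gelfand widths \citep{foucart}; see \citet{kunsch} for related bounds on randomized measurements.

The formula has two consequences. First, rare errors are much cheaper than their variance
suggests. If a fraction $\alpha\le1/2$ of the entries is erased or shifted by $\pm1$, then
$\omega^2\asymp\min\{\alpha,(R_q\alpha)^{2/q}\}$. The Gaussian lower bound of \citet{liwu} can
therefore be beaten by a power of $m$ under additive errors of the same variance. Second, discreteness
of the errors gives no further gain. With errors $\pm\sigma_w$, $\sigma_w\le1$, and $\sigma_e=0$, an
$s$-sparse parameter is recovered exactly from $s+1$ observations. Yet for every $q\in(0,1]$ the rate
\eqref{rate} is the same as for Gaussian errors.

The main difficulty is the lower bound, because the law of a covariate given its measurement need
not have a density. We spend part of the $\ell_q$-budget on random, geometrically decaying
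coefficients. They turn any errors into a smooth noise of size $\omega$.

\section{Problem setup}

In \eqref{model}, let $X_{ij}\sim N(0,1)$ and $e_i\sim N(0,\sigma_e^2)$ be independent, with
$\sigma_e\ge0$. Each $Z_{ij}$ is drawn from $\mathsf K(\cdot\mid X_{ij})$ with independent
randomness. The \emph{channel} $\mathsf K$ is a Markov kernel from $\R$ to a standard Borel space.
Throughout, $0<q\le1$, $R_q\ge2$ and $n\ge3$. The objects $\mathsf K,\sigma_e,q,R_q$ are known, and
all but $q$ may vary with $(m,n)$. Put
\[
\Theta:=\{\beta\in\R^n:\|\beta\|_q^q\le R_q,\ \|\beta\|_2\le1\},\qquad
\Theta_1:=\{\beta\in\Theta:\|\beta\|_2=1\}.
\]
The lower bound is proved over $\Theta_1$, the set used by \citet{liwu}, and the upper bound over
$\Theta$. Some condition like $R_q\ge2$ is needed, since $\Theta_1$ is finite when $R_q=1$.
Estimators may be randomized. Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$
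are positive and depend only on $q$.

Let $(x,z)$ have the law of $(X_{11},Z_{11})$. Given $z$, let $\tilde x$ be an independent draw from the
conditional law of $x$. Define
\[
D:=x-\tilde x,\qquad g(z):=\E[x\mid z],\qquad \rho:=\E\,g(z)^2 .
\]
Then $\tilde x\sim N(0,1)$, $D$ is symmetric, and $\E D^2=2(1-\rho)$. We call $\rho$ the
\emph{reliability} of the channel and assume $\rho>0$. Let
$Q(v):=\inf\{t\ge0:\Pro(|D|>t)\le v\}$ be the decreasing rearrangement of $|D|$, and let
$v_0:=R_q^{-2/(2-q)}$. The \emph{effective error level} is
\begin{equation}\label{omega}
\omega:=\left(\int_{v_0}^1Q(v)^2\,dv\right)^{1/2}+\sup_{0<v\le v_0}(R_qv)^{1/q}Q(v).
\end{equation}
Thus errors more frequent than $v_0$ are measured in $L_2$, and rarer ones in weak $L_q$. The
expression has the shape of the interpolation formula of \citet{holmstedt}. Note that
\begin{equation}\label{v0}
(R_qv)^{1/q}\le\sqrt v\quad\Longleftrightarrow\quad v\le v_0,
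\end{equation}
with equality at $v_0$.

Two further constants of the channel appear in the bounds. Here $I$ denotes mutual information.

\begin{Assumption}[Information contraction]\label{as1}
The number $\kappa_+\in[\rho,1]$ satisfies $I(U;z)\le\kappa_+I(U;x)$ for every Markov chain
$U\to x\to z$.
\end{Assumption}

\begin{Assumption}[Moment bound]\label{as2}
The number $\kappa_-\in(0,1]$ satisfies $\kappa_-\E[(1+x^2)g(z)^2]\le\rho^2$.
\end{Assumption}

These assumptions exclude no channel. They always hold with $\kappa_+=1$ and
$\kappa_-=\rho^2/4$, by data processing and because $\E g(z)^4\le\E x^4=3$. Finally, with
$\sigma_0$ as in \eqref{rate}, set
\[
\sigma_*:=\sigma_e+\omega+\sigma_0,\qquad
\lambda_\pm:=\sigma_*\sqrt{\frac{\log n}{\kappa_\pm m}} .
\]

\section{Main results}

The first lemma collects the properties of $\omega$. Part (iii) drives the upper bound and part (iv)
the lower bound.

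\begin{Lemma}\label{lem1}
Write $\Lambda(a):=\min\{a^{1/2},(R_qa)^{1/q}\}$.
\begin{enumerate}
\item[(i)] One has $\omega^2\le4\E D^2$. If $\Pro(D\ne0)\le a$ and $\E D^2\le a$, then
$\omega\le2\Lambda(a)$. If $\Pro(|D|\ge h)\ge a$, then $\omega\ge h\Lambda(a/2)$.
\item[(ii)] There is $c_0=c_0(q)\in(0,1/2]$ such that $\omega\le c_0$ implies $\E D^2\le10^{-4}$.
\item[(iii)] For $\beta\in\Theta$ and $u>0$,
$\ \sum_j\E\min\{1,u^2\beta_j^2D^2\}\le(u\omega)^2+2(u\omega)^q$.
\item[(iv)] If $\omega>0$, there is $v\in(0,v_0]$ such that $B:=\omega(R_qv/2)^{-1/q}$ satisfies
$\E[D^2\one\{|D|\le B\}]\ge cvB^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Call the two terms in \eqref{omega} $\omega_1$ and $\omega_2$. Under the uniform law on $(0,1)$, $Q$ is
distributed as $|D|$.

(i) Since $vQ(v)^2\le\E D^2$, \eqref{v0} shows that $\omega_1^2$ and $\omega_2^2$ are at most $\E D^2$.
This proves the first claim, and the second when $a>v_0$. When $a\le v_0$, the function $Q$ vanishes on
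$[a,1)$, so $\omega\le\sup_{v\le a}(R_qv)^{1/q}\sqrt{a/v}=(R_qa)^{1/q}$. For the third claim, $Q\ge h$ on
$(0,a)$. Hence $\omega_1\ge h\sqrt{a/2}$ if $a/2>v_0$, and $\omega_2\ge h(R_qa/2)^{1/q}$ otherwise.

(ii) We have $\E D^4\le48$. If $\E D^2>10^{-4}$, the Paley--Zygmund inequality bounds
$\Pro(|D|\ge1/200)$ below by a universal constant, and (i) gives $\omega\ge c$.

(iii) Since $Q(v)\le\omega(R_qv)^{-1/q}$ for $v\le v_0$, every $a\ge0$ satisfies
\[
\E\min\{1,a^2D^2\}\le(a\omega)^2+\int_0^\infty\min\Big\{1,\frac{(a\omega)^2}{(R_qv)^{2/q}}\Big\}dv
=(a\omega)^2+\frac{2}{2-q}\,\frac{(a\omega)^q}{R_q}.
\]
Take $a=u|\beta_j|$ and sum over $j$.

(iv) If $\omega_1\ge\omega/2$, take $v=v_0$. Then $B=2^{1/q}\omega/\sqrt{v_0}\ge Q(v_0)$, so the
expectation is at least $\omega_1^2\ge cv_0B^2$. Otherwise choose $v\le v_0$ with
$(R_qv)^{1/q}Q(v)\ge\omega/2$. Then $2^{-1-1/q}B\le Q\le B$ on $[v/2,v]$, and the claim follows.
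\end{proof}

The next lemma is the central construction. Let $\F(f)=\int f'^2/f$ be the Fisher information of a
density, and write $\F(\eta\mid\cdot)$ for that of a conditional law of $\eta$. Fisher information is
convex under mixtures \citep[Proposition~3.3]{bobkov}. Hence further conditioning can only increase its
mean, and adding an independent variable can only decrease it. Smoothing a Bernoulli convolution by
randomizing its coefficients is an idea from fractal geometry \citep{peres}. The use of three
independent summands to control Fisher information follows \citet{bobkov}.

\begin{Lemma}\label{lem2}
For every $\tau>0$ there are an integer $0\le d\le C(R_q^{1/q}/\tau)^{2q/(2-q)}$ and a random vector
$\theta\in\R^d$ with $\|\theta\|_q^q\le R_q/8$ and $\|\theta\|_2\le1/2$ such that
\[
\E\,\F\Big(\sum_{j=1}^d\theta_jx_j+\tau G\ \Big|\ \theta,z_1,\dots,z_d\Big)\le\frac{C}{(\tau+\omega)^2}.
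\]
Here $\theta$, $G\sim N(0,1)$ and the copies $(x_j,z_j)$ of $(x,z)$ are independent.
\end{Lemma}

\begin{proof}
Put $t=\epsilon\omega$, where $\epsilon=\epsilon(q)\in(0,1)$ is fixed below. If $t\le\tau$, take $d=0$,
for which the Fisher information is $\tau^{-2}$. Assume from now on that $t>\tau$.

\emph{Step 1: the coefficients.} Take $v,B$ from Lemma~\ref{lem1}(iv), and set
\[
\Delta=\frac{|D|}{B}\one\{|D|\le B\},\qquad w=\E\Delta^2,\qquad k=\lceil32/w\rceil,\qquad
L=\lfloor\log_2(t/\tau)\rfloor .
\]
Then $32\le kw\le33$ and $k\le C/v$. Index $d=3k(L+1)$ coordinates by $a\in\{1,2,3\}$, $0\le l\le L$
and $1\le j\le k$. With independent $U_{alj}$ uniform on $[0,1]$, let
\[
\theta_{alj}=2^{1-l}(t/B)\,U_{alj}.
\]
Since $t/B=\epsilon(R_qv/2)^{1/q}\le\epsilon\sqrt v$, we have $\|\theta\|_q^q\le C\epsilon^qR_q$ and
$\|\theta\|_2^2\le C\epsilon^2$. A small $\epsilon$ gives both norm bounds. From
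$cvB^2\le\E D^2\le2$ we get $1/v\le C(R_q^{1/q}/\omega)^{2q/(2-q)}$. Also
$L+1\le C(\omega/\tau)^{2q/(2-q)}$. Multiplying these gives the bound on $d$.

\emph{Step 2: Fourier decay.} Attach a draw $\tilde x$ to each coordinate. Condition on $\theta$ and, for
each coordinate, on $z$, $x+\tilde x$, $|D|$ and $D\one\{|D|>B\}$. As $(x,\tilde x)$ is exchangeable given
$z$, the undisclosed signs of the $D$'s are independent and fair. Since $x=(x+\tilde x)/2+D/2$, the sum in
the lemma is conditionally distributed as a constant plus $t(S_1+S_2+S_3)$, where
\[
S_a=\sum_{l,j}\pm\,2^{-l}U_{alj}\Delta_{alj}+\frac{\tau}{\sqrt3\,t}\,G_a
\]
and the $G_a$ are independent standard normal variables. Let $\phi_a$ and $V_a$ be the conditional
characteristic function and variance of $S_a$. The three pairs $(\phi_a,V_a)$ are i.i.d., $\E V_a\le45$, and
\[
\phi_a(\xi)=e^{-\tau^2\xi^2/(6t^2)}\prod_{l,j}\cos(2^{-l}\xi U_{alj}\Delta_{alj}).
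\]
For $U$ uniform on $[0,1]$, $\E\sin^2(bU)=\frac12-\frac{\sin 2b}{4b}\ge\frac14\min\{1,b^2\}$. As
$\Delta\le1$, each level $l$ with $2^l\le|\xi|$ contributes a factor at most $(1-w/4)^k\le e^{-8}$ to
$\E\phi_a(\xi)^2$. For $|\xi|\ge1$ there are at least $\log\min\{|\xi|,t/\tau\}$ such levels. Therefore
\[
\E\phi_a(\xi)^2\le e^{-\tau^2\xi^2/(3t^2)}\min\{|\xi|,t/\tau\}^{-8}\le C\xi^{-8}\qquad(|\xi|\ge1).
\]
Let $\phi=\phi_1\phi_2\phi_3$. Every term of $\phi$, $\phi'$ and $\phi''$ contains an undifferentiated
factor, while $|\phi_a|\le1$, $|\phi_a'|\le V_a^{1/2}$ and $|\phi_a''|\le V_a$. By independence,
$\E(|\phi|+|\phi'|+|\phi''|)(\xi)\le C\min\{1,\xi^{-4}\}$. Hence
\[
M:=\int(1+\xi^2)(|\phi|+|\phi'|+|\phi''|)(\xi)\,d\xi\qquad\text{satisfies}\qquad\E M\le C .
\]

\emph{Step 3: Fisher information.} Let $f$ be the conditional density of $S_1+S_2+S_3$, which is smooth and
positive. Fourier inversion gives $(1+s^2)(|f'(s)|+|f''(s)|)\le CM$ for all $s$. So $|f'|$ and $|f''|$ are at
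most $M_s:=CM/(1+s^2)$ on $[s-1,s+1]$. As in the inequality of \citet{glaeser}, apply Taylor's formula with
step $h=-f'(s)/M_s\in[-1,1]$:
\[
0\le f(s+h)\le f(s)-\frac{f'(s)^2}{2M_s}.
\]
Thus $\F(f)\le2\int M_s\,ds\le CM$. By scaling and convexity, the expectation in the lemma is at most
$C/t^2\le C/(\tau+\omega)^2$.
\end{proof}

\begin{Theorem}[Lower bound on $\ell_p$-loss]\label{thm1}
For each $\gamma>0$ there are $c_1,c_2>0$, depending only on $q$ and $\gamma$, with the following property.
Suppose that Assumption~\ref{as1} holds, $n\ge m^{1+\gamma}$ and $R_q\lambda_+^{2-q}\le c_1$. Then for every
$p\in[1,\infty)$,
\[
\inf_{\hat\beta}\sup_{\beta^*\in\Theta_1}
\Pro\left(\|\hat\beta-\beta^*\|_p^p\ge c_2^p\,R_q\lambda_+^{p-q}\right)\ge\frac12 .
\]
\end{Theorem}

\begin{proof}
Constants in this proof may depend on $\gamma$, but not on $c_1$. Write $\lambda=\lambda_+$ and
$N=\lfloor n/(4m)\rfloor$. Since $\sigma_*\ge\sigma_0$ and $\kappa_+\le1$,
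\begin{equation}\label{small}
\lambda\ge(R_q\log n/m)^{1/q},\qquad m^{1-2/q}\le\sigma_0^2\le R_q\lambda^{2-q}\le c_1 .
\end{equation}
We take $c_1\le c_0^2$ so small that $m$, $N$ and $1/\lambda$ exceed any constants required below. Then also
$\log N\ge c\log n$.

\emph{Step 1: the prior and a reduced experiment.} Put $\nu=(R_q/(800m))^{1/q}$ and
$\tau^2=\sigma_e^2+m\nu^2$. Draw $\beta^*=(\beta_1,\zeta,\theta,\delta,0,\dots,0)$ with the following
independent blocks $\zeta,\theta,\delta$.
\begin{itemize}
\item $\zeta$ is uniform on the sphere of radius $\nu\sqrt{100m}$ in $\R^{100m}$. By H\"older's inequality
$\|\zeta\|_q^q\le R_q/8$, and $\|\zeta\|_2\le\sigma_0\le1/2$.
\item $\theta$ is either empty or the vector of Lemma~\ref{lem2}. It has at most $Cm$ coordinates, because
$\tau\ge cR_q^{1/q}m^{1/2-1/q}$.
\item $\delta$ is specified later. It has at most $2mN\le n/2$ coordinates, $\|\delta\|_q^q\le R_q/4$, and a
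nonrandom norm $\|\delta\|_2\le1/2$.
\end{itemize}
The blocks fit into $n$ coordinates because $N$ is large. The scalar $\beta_1\in[0,1]$ is chosen to make
$\|\beta^*\|_2=1$, and is a function of $\theta$. As $\beta_1^q\le1\le R_q/2$, we have $\beta^*\in\Theta_1$.

Subscripts $\zeta,\theta,\delta$ denote the corresponding columns of $X$ and $Z$. In the \emph{reduced
experiment} one observes $\theta$, $Z_\theta$, $Z_\delta$ and
\[
y'=X_\delta\delta+X_\theta\theta+\tau G,\qquad G\sim N(0,\I_m).
\]
We claim that these data allow one to simulate $(Z,y)$ within total variation $0.05$, for every
$(\theta,\delta)$. By \citet{diaconis}, $m$ coordinates of a uniform point on the sphere of radius $\sqrt M$ in
$\R^M$, $M\ge m+4$, are within total variation $2(m+3)/(M-m-3)$ of $N(0,\I_m)$. By rotation invariance, the law of
$X_\zeta\zeta$ given $X_\zeta$ is therefore within $0.03$ of $N(0,\nu^2X_\zeta X_\zeta^\top)$. The least singular
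value of $X_\zeta$ is at least $8\sqrt m$ with probability at least $1-e^{-m/2}$ \citep{davidson}. To simulate,
generate the remaining columns of $(X,Z)$. On that event, add to $y'$ the vector $\beta_1X_{\cdot1}$ and a draw from
$N(0,\nu^2(X_\zeta X_\zeta^\top-m\I_m))$. This proves the claim.

It now suffices to show that, in the reduced experiment, every estimator of $\delta$ has loss below
$c_2^pR_q\lambda^{p-q}$ with probability at most $0.45$.

\emph{Step 2: Fano's inequality.} Let $\Pi(s,h)$ be the law of a vector with $s$ groups of $N$ coordinates, in which
one independent uniformly chosen coordinate per group equals $h$ and the others vanish. Let
$\delta^\circ\sim\Pi(s,h)$ and fix a vector $b$. In each group select a largest entry of $b$. If it is not at the
position of $h$, the group contributes at least $(h/2)^p$ to $\|b-\delta^\circ\|_p^p$. So
$\|b-\delta^\circ\|_p^p<\frac s2(h/2)^p$ has probability at most $2^sN^{-s/2}\le N^{-s/4}$. For $N\ge2^{20}$, Fano's
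inequality shows that every estimator $\hat\delta$ satisfies
\begin{equation}\label{fano}
I(\delta^\circ;\text{data})\le\frac{s\log N}{16}\quad\Longrightarrow\quad
\Pro\Big(\|\hat\delta-\delta^\circ\|_p^p<\frac s2\Big(\frac h2\Big)^p\Big)
\le\frac14+\frac{4\log2}{\log N}\le0.45 .
\end{equation}

\emph{Step 3: the case $\sigma_0\le\sigma_e+\omega$.} Take $\theta$ from Lemma~\ref{lem2} and
$\delta\sim\Pi(s,h)$, where $s=\lfloor R_q\lambda^{-q}/4\rfloor$ and $h=\epsilon\lambda$ for a constant
$\epsilon\le1$. By \eqref{small}, $R_q\lambda^{-q}/8\le s\le m$, and $\delta$ meets the requirements of Step 1.

The law of $(\theta,Z_\theta,y')$ given $\delta$ depends only on $\|\delta\|_2$, which is nonrandom. Take the product
of this law with the law of $Z_\delta$ as a reference measure. Mutual information is at most the largest
Kullback--Leibler divergence to a reference measure, and the rows are independent given $\theta$. Hence
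\[
I(\delta;\text{data})\le m\max_\delta I(y_1';Z_{1\delta}\mid\theta,Z_{1\theta}),
\]
where $\delta$ is held fixed on the right.

Assumption~\ref{as1} tensorizes \citep{anantharam}. Indeed, for a Markov chain $U\to(x_j)_j\to(z_j)_j$ with
i.i.d.\ pairs $(x_j,z_j)$,
\begin{align*}
I(U;(z_j)_j)&=\sum_jI(U,z_{<j};z_j)\le\sum_jI(U,x_{<j};z_j)\\
&\le\kappa_+\sum_jI(U,x_{<j};x_j)=\kappa_+I(U;(x_j)_j).
\end{align*}
Let $\eta=\langle X_{1\theta},\theta\rangle+\tau G_1$, let $G'\sim N(0,1)$ be independent of everything else, and let
$H$ denote differential entropy. Conditionally on $(\theta,Z_{1\theta})$, de Bruijn's identity \citep{stam} gives
\[
I(y_1';X_{1\delta})=H(\eta+\|\delta\|_2G')-H(\eta)
=\frac12\int_0^{\|\delta\|_2^2}\F(\eta+\sqrt r\,G')\,dr\le\frac{\|\delta\|_2^2}{2}\F(\eta).
\]
Since $\tau+\omega\ge\sigma_*/2$, these bounds and Lemma~\ref{lem2} yield
\[
I(\delta;\text{data})\le Cm\kappa_+sh^2/\sigma_*^2=C\epsilon^2s\log n .
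\]
For small $\epsilon$, \eqref{fano} applies, and $\frac s2(h/2)^p\ge c^pR_q\lambda^{p-q}$.

\emph{Step 4: the case $\sigma_0>\sigma_e+\omega$.} Now $\omega\le c_0$, so $\kappa_+\ge\rho\ge1/2$ by
Lemma~\ref{lem1}(ii). Thus $\lambda\le3(R_q\log n/m)^{1/q}$. Take $\theta$ empty and disclose $X_\delta$. We use a
layered signal, in the spirit of \citet{doba}. For a constant $K\ge1$ fixed below, let
\[
s=\lceil Km/\log N\rceil,\qquad s_l=2^ls,\qquad h_l=\Big(\frac{R_q}{8\cdot4^ls}\Big)^{1/q},\qquad r_l^2=s_lh_l^2 .
\]
Let $L\ge0$ be the largest index with $s_L\le m$; it exists because $N$ is large. Let
$\delta=(\delta_0,\dots,\delta_L)$ with independent $\delta_l\sim\Pi(s_l,h_l)$. Then $\sum_ls_l\le2m$,
$\|\delta\|_q^q\le R_q/4$ and $\|\delta\|_2^2\le2r_0^2\le\sigma_0^2$, as Step 1 requires.

Put $B_l=\tau^2+\sum_{k\ge l}r_k^2$. We have $r_l^2=2^{4/q-1}r_{l+1}^2$, and $r_L^2\le C\tau^2$ because $s_L>m/2$.
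Hence $r_l^2/B_l\le1-e^{-K_0}$ for all $l\le L$, where $K_0$ depends only on $q$. Fix $K=16(K_0+2)$.

Under the reference measure $\Pro_0$, let $y'\sim N(0,B_0\I_m)$ be independent of $X_\delta$. For one row and fixed
$\delta$, Mehler's formula gives the likelihood ratio as
\[
\sum_{k\ge0}\big(\|\delta\|_2/\sqrt{B_0}\big)^k\,
\mathrm{He}_k\big(y_1'/\sqrt{B_0}\big)\,\mathrm{He}_k\big(\langle X_{1\delta},\delta\rangle/\|\delta\|_2\big),
\]
with orthonormal Hermite polynomials $\mathrm{He}_k$. The product of the ratios for $\delta$ and $\delta'$ thus has
$\Pro_0$-mean $(1-\langle\delta,\delta'\rangle/B_0)^{-1}$. Let $\delta'$ share the layer $\delta_0$ with $\delta$ and
have independent copies of the other layers. A Kullback--Leibler divergence is at most the logarithm of the second
moment of the likelihood ratio, so
\[
I(\delta_0;\text{data})\le\log\E\,(1-\langle\delta,\delta'\rangle/B_0)^{-m}.
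\]
Let $o_l$ be the fraction of groups of layer $l$ in which $\delta$ and $\delta'$ agree, and put
$A_l=\tau^2+\sum_{k\ge l}r_k^2(1-o_k)$. Since $A_{l+1}\le B_{l+1}$, and by convexity of the exponential,
\[
\frac{A_l}{B_l}\ge\frac{A_{l+1}}{B_{l+1}}\Big(1-o_l\frac{r_l^2}{B_l}\Big)\ge\frac{A_{l+1}}{B_{l+1}}\,e^{-K_0o_l}.
\]
Hence $1-\langle\delta,\delta'\rangle/B_0=A_0/B_0\ge\exp(-K_0\sum_lo_l)$. Here $o_0=1$, and for $l\ge1$ the variables
$s_lo_l$ are independent and binomial with parameters $(s_l,1/N)$. As $e^{K_0m/s_l}\le N$,
\[
I(\delta_0;\text{data})\le K_0m+\sum_{l\ge1}s_l\,\frac{e^{K_0m/s_l}}{N}\le(K_0+2)m\le\frac{s\log N}{16}.
\]
So \eqref{fano} applies to $\delta_0$. Finally, $s\le Cm/\log n$ gives $h_0\ge c\lambda$, and therefore
$\frac s2(h_0/2)^p=2^{-p-4}R_qh_0^{p-q}\ge c^pR_q\lambda^{p-q}$.
\end{proof}

The upper bound must not pay for the variance of the residuals, which may be far larger than $\sigma_*^2$. We
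use their empirical characteristic function instead. The next lemma converts an $\ell_2$-accurate pilot into an
estimator with small coordinatewise error.

\begin{Lemma}\label{lem3}
There is $C_1=C_1(q)\ge1$ with the following property. Suppose that $\E D^2\le10^{-4}$ and $\beta^*\in\Theta$. Let
$b\in\R^n$ and $r>0$ be fixed with $r\ge\max\{\|b-\beta^*\|_2,\sigma_e,\omega\}$, and let $k\ge1$. From $b$, $r$ and
$m'\ge C_1k\log n$ observations one can construct $\check\beta$ such that, with probability at least $1-n^{-k}$,
\[
\|\check\beta-\beta^*\|_\infty\le C_1r\sqrt{k\log n/m'} .
\]
\end{Lemma}

\begin{proof}
Put $\epsilon=10^{-6/q}$ and $u=\epsilon/r$. Draw each $\tilde X_{ij}$ independently from the conditional law of
$X_{ij}$ given $Z_{ij}$, and define
\[
T_i=\exp\{\ii u(y_i-\langle\tilde X_{i\cdot},b\rangle)\},\qquad
\hat A_0=\frac1{m'}\sum_iT_i,\qquad\hat A_j=\frac1{m'}\sum_iT_i\sin\tilde X_{ij}.
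\]
Let $\psi_j=\E\min\{1,(u\beta_j^*D)^2\}$. Lemma~\ref{lem1}(iii) gives $\sum_j\psi_j\le3\epsilon^q$. The residual in
$T_i$ equals
$\langle X_{i\cdot}-\tilde X_{i\cdot},\beta^*\rangle+\langle\tilde X_{i\cdot},\beta^*-b\rangle+e_i$. Since $D$ is
symmetric,
\begin{equation}\label{denom}
|\E\hat A_0-1|\le\Big|\prod_j\E\cos(u\beta_j^*D)-1\Big|+2\epsilon\le2\sum_j\psi_j+2\epsilon\le\frac12 .
\end{equation}

The interval $J_j=[ub_j-\epsilon,ub_j+\epsilon]$ contains $u\beta_j^*$. For $a\in J_j$ put
$\chi=\exp\{\ii(ax-ub_j\tilde x)\}$, and define the known functions
\[
M_j(a)=\E\chi,\qquad P_j(a)=\E[\chi\sin\tilde x],\qquad F_j=\operatorname{Im}(P_j/M_j).
\]
By independence, all factors other than the $j$th cancel in the ratio of $\E\hat A_j$ to $\E\hat A_0$. Thus
\begin{equation}\label{ratio}
\operatorname{Im}\big(\E\hat A_j/\E\hat A_0\big)=F_j(u\beta_j^*).
\end{equation}

We show that $F_j$ has a stable inverse on $J_j$. Write
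\[
ax-ub_j\tilde x=(a-u\beta_j^*)x+u(\beta_j^*-b_j)\tilde x+u\beta_j^*D .
\]
This gives $(\E|\chi-1|^2)^{1/2}\le3\epsilon+2\psi_j^{1/2}\le0.01$. Since $\E x=\E\sin\tilde x=0$, the Cauchy--Schwarz
inequality bounds $|M_j-1|$, $|M_j'|$ and $|P_j|$ by $0.01$. Moreover $P_j'=\ii\E[x\chi\sin\tilde x]$ is within
$0.01+(\E D^2)^{1/2}\le0.02$ of $\ii\E[x\sin x]=\ii e^{-1/2}$. Hence
\[
F_j'=\operatorname{Im}\big(P_j'/M_j-P_jM_j'/M_j^2\big)\ge e^{-1/2}-0.04>1/2\qquad\text{on }J_j .
\]

Let $u\check\beta_j$ minimize $|F_j(a)-\operatorname{Im}(\hat A_j/\hat A_0)|$ over $a\in J_j$, with
$\check\beta_j=0$ if this is not well defined. By Hoeffding's inequality, with probability at least $1-n^{-k}$,
\[
\max_{0\le j\le n}|\hat A_j-\E\hat A_j|\le4\sqrt{k\log n/m'}\le1/4 .
\]
On this event, \eqref{denom}, \eqref{ratio} and $F_j'>1/2$ give
\[
u|\check\beta_j-\beta_j^*|\le4\big|\hat A_j/\hat A_0-\E\hat A_j/\E\hat A_0\big|\le C\sqrt{k\log n/m'} .
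\]
Dividing by $u$ proves the lemma.
\end{proof}

\begin{Theorem}[Upper bound on $\ell_p$-loss]\label{thm2}
There is $C_2=C_2(q)$ with the following property. Suppose that Assumption~\ref{as2} holds and $m\ge C_2\log n$. Then
there is an estimator $\hat\beta$ such that, for every $\beta^*\in\Theta$, with probability at least $1-1/n$,
\[
\|\hat\beta-\beta^*\|_p^p\le C_2^p\,R_q\lambda_-^{p-q}\qquad\text{for all }p\in[1,\infty).
\]
\end{Theorem}

\begin{proof}
We use the standard bound for hard thresholding. If $\|\check\beta-\beta^*\|_\infty\le\mu$ and
$\hat\beta_j=\check\beta_j\one\{|\check\beta_j|>2\mu\}$, then $|\hat\beta_j-\beta_j^*|\le\min\{|\beta_j^*|,3\mu\}$.
Consequently
\begin{equation}\label{thresh}
\|\hat\beta-\beta^*\|_p^p\le R_q(3\mu)^{p-q}\qquad\text{for all }p\ge1 .
\end{equation}
It therefore suffices to achieve $\mu\le C\lambda_-$.

First suppose that $\sigma_*\ge c_0$. The variable $y_ig(Z_{ij})/\rho$ has mean $\beta_j^*$. Its second moment is at most
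\[
(1+\sigma_e^2)\,\E[(1+x^2)g(z)^2]/\rho^2\le C\sigma_*^2/\kappa_- .
\]
Let $\check\beta_j$ be the median of its means over $\lceil16\log n\rceil$ equal blocks \citep{nemirovsky}. By the
inequalities of Chebyshev and Hoeffding, $|\check\beta_j-\beta_j^*|\le C\lambda_-$ with probability at least $1-n^{-2}$.
A union bound finishes this case.

Now suppose that $\sigma_*<c_0$, so that $\E D^2\le10^{-4}$. Put $\vartheta=1-q/2$, and let $L\ge1$ be the least integer
with $\vartheta^{L-1}\log(1/\sigma_*)\le1$. We run rounds $l=L,L-1,\dots,1$ on disjoint subsamples of sizes
$m_l=\lfloor2^{-l}m\rfloor$. Since $\sigma_*\ge\sigma_0\ge(\log n/m)^{1/q}$, we have $L\le C\log\log(m/\log n)$. For
large $C_2$ it follows that $m_l\ge C_1(l+1)\log n$ for all $l\le L$. Define
\[
r_L=1,\qquad r_{l-1}=6C_12^l\sigma_*(r_l/\sigma_*)^{\vartheta},\qquad\mu_l=2^{l+1}C_1r_l\sqrt{\log n/m}.
\]
All $r_l$ are at least $\sigma_*$. Start from $b=0$. In round $l$, apply Lemma~\ref{lem3} with $r=r_l$ and $k=l+1$,
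threshold the result at $2\mu_l$, and take this as the new $b$.

Condition on the earlier rounds and suppose that $\|b-\beta^*\|_2\le r_l$, as is true for $l=L$. With probability at
least $1-n^{-l-1}$, round $l$ gives $\|\check\beta-\beta^*\|_\infty\le\mu_l$. By \eqref{thresh}, the new $b$ then satisfies
\[
\|b-\beta^*\|_2\le R_q^{1/2}(3\mu_l)^{\vartheta}=(6C_12^lr_l)^{\vartheta}\sigma_0^{1-\vartheta}\le r_{l-1}.
\]
So all rounds succeed with probability at least $1-\sum_{l\ge1}n^{-l-1}\ge1-1/n$. Unrolling the recursion,
\[
\log(r_1/\sigma_*)=\sum_{l=2}^L\vartheta^{l-2}\log(6C_12^l)+\vartheta^{L-1}\log(1/\sigma_*)\le C .
\]
Hence $\mu_1\le C\lambda_-$, and the output of the last round is the required estimator.
\end{proof}

Say that \emph{the minimax rate is $R_q\lambda^{p-q}$} if the conclusions of both theorems hold with $\lambda$ in place
of $\lambda_\pm$, after a change of constants.

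\begin{Corollary}\label{cor}
Let $\lambda^2=\sigma^2\log n/m$ with $\sigma^2$ as listed below. If $n\ge m^{1+\gamma}$ and $R_q\lambda^{2-q}\le c$, then
the minimax rate is $R_q\lambda^{p-q}$ for all $p\in[1,\infty)$. The constants depend only on $q$ and $\gamma$, and in (a)
also on $\rho_0$. In (b)--(e), the errors are independent of $x$ and $G\sim N(0,1)$.
\begin{enumerate}
\item[(a)] For any channel with $\rho\ge\rho_0>0$: $\ \sigma^2=\sigma_e^2+\sigma_0^2+\omega^2$.
\item[(b)] For $z=x+\sigma_wG$ with any $\sigma_w\ge0$: $\ \sigma^2=(1+\sigma_w^2)(\sigma_e^2+\sigma_0^2)+\sigma_w^2$.
\item[(c)] For $z=x\pm\sigma_w$ with a fair sign, and for $z=x(1+\sigma_wG)$, where $0<\sigma_w\le1$:
$\ \sigma^2=\sigma_e^2+\sigma_0^2+\sigma_w^2$.
\item[(d)] For $z=x+W$, where $W=\pm1$ with probability $\alpha/2$ each, $W=0$ otherwise, and $0<\alpha\le1/2$:
$\ \sigma^2=\sigma_e^2+\sigma_0^2+\min\{\alpha,(R_q\alpha)^{2/q}\}$.
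\item[(e)] For entries missing with probability $\alpha\in(0,1)$:
$\ \sigma^2=[\sigma_e^2+\sigma_0^2+\min\{\alpha,(R_q\alpha)^{2/q}\}]/(1-\alpha)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
As in \eqref{small}, the condition on $\lambda$ forces $m\ge C_2\log n$. It remains to check that
$\lambda_+\asymp\lambda_-\asymp\lambda$. For (a), take $\kappa_+=1$ and $\kappa_-=\rho^2/4$. In the other cases we compute
$\omega$ from Lemma~\ref{lem1}(i).

(b) Here $\rho=1/(1+\sigma_w^2)$ and $D\sim N(0,2\rho\sigma_w^2)$, so $\omega^2\asymp\rho\sigma_w^2$. Since
$\E[(1+x^2)g(z)^2]=2\rho+2\rho^2$, we may take $\kappa_-=\rho/4$. The conditional entropy power inequality gives
$e^{-2I(U;z)}\ge\rho e^{-2I(U;x)}+1-\rho\ge e^{-2\rho I(U;x)}$, so we may take $\kappa_+=\rho$.

(c) Linear prediction of $x$ from $z$ shows that $\rho\ge1/2$ and $\E D^2\le2\sigma_w^2$. For the first channel, both
signs have conditional probability at least $c$ when $|z|\le1$. For the second, let $z\in[1,2]$. There the density of $z$
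is at least $c$ and the joint density of $(x,z)$ is at most $C/\sigma_w$. So the conditional density of $x$ is at most
$C/\sigma_w$. In both cases $\Pro(|D|\ge c\sigma_w)\ge c$. Hence $\omega\asymp\sigma_w$ and (a) applies.

(d) Here $\rho\ge1/2$, $\Pro(D\ne0)\le2\alpha$ and $\E D^2\le2\alpha$. When $|z|\le1$, the values $W=0$ and $W=1$ have
conditional probabilities at least $c$ and $c\alpha$. Thus $\Pro(|D|\ge1)\ge c\alpha$ and $\omega\asymp\Lambda(\alpha)$.

(e) Here $D\sim N(0,2)$ with probability $\alpha$ and $D=0$ otherwise, so $\omega\asymp\Lambda(\alpha)$. Also
$\rho=1-\alpha$, $I(U;z)=\rho I(U;x)$ and $\E[(1+x^2)g(z)^2]=4\rho$. Take $\kappa_+=\rho$ and $\kappa_-=\rho/4$.
\end{proof}

\begin{Remark}
(i) For unit design variance, the column norm constant of \citet{liwu} is of order $(1+\sigma_w^2)^{1/2}$. Their lower
bound is then the rate in Corollary~\ref{cor}(b) without $\sigma_0$. Under the conditions of the corollary, it is
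therefore sharp for Gaussian errors and every $p$ once $\sigma_e+\sigma_w\ge\sigma_0$. It does not extend to other errors of
the same variance. Take $q=1$, $R_q=2$, $p=2$, $\sigma_e=0$, $n=m^2$ and error variance $m^{-1/3}$. Their upper bound is of
order $m^{-1/2}\sqrt{\log m}$. The minimax rate is $m^{-2/3}\sqrt{\log m}$ for Gaussian errors and
$m^{-5/6}\sqrt{\log m}$ for the additive errors in (d).

(ii) The restriction $q>0$ is essential. Let $\sigma_e=0$ and $Z=X+W$, where $W$ is independent of $X$ and has entries in a
known countable set, such as $\{\pm\sigma_w\}$. If $\beta^*$ is $s$-sparse and $m\ge s+1$, then almost surely $\beta^*$ is the
only $s$-sparse $b$ with $y=(Z-W')b$ for some matrix $W'$ over that set. Indeed, a solution with $b_j\ne\beta_j^*$ gives
\[
X_{\cdot j}=(\beta_j^*-b_j)^{-1}\Big[(W-W')b-\sum_{k\ne j}(\beta_k^*-b_k)X_{\cdot k}\Big].
\]
Given $W$ and the other columns, this confines $X_{\cdot j}$ to countably many smooth images of open subsets of $\R^s$.
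These form a null set in $\R^m$. So the minimax loss is zero at $q=0$, in contrast with Corollary~\ref{cor}(c).
\end{Remark}

\section{Conclusion}

For independent Gaussian covariates and a known channel of reliability bounded below, under the scaling of
Corollary~\ref{cor}, measurement errors affect the minimax rate over $\ell_q$-balls only through the number $\omega$. When the
reliability tends to zero, our bounds still match for Gaussian additive errors and for missing entries. For a general channel
a factor $\kappa_+/\kappa_-$ then separates the two effective variances. Closing this gap remains open, as does the extension
to correlated designs and unknown channels.

\end{document}
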